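# Minimax Rates for Missing Responses under Within-Cluster Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-turn conversation or an adaptive test, the next covariate depends on responses that have already been seen. We determine how accurately the average response can be estimated under such feedback when responses are missing at random. We use the sequential model of Zeng et al. (2025), with $G$ independent clusters of equal size, $n$ bounded responses and positivity. The propensity score and the outcome regression have known Hölder smoothness $\alpha$ and $\beta$ in $d$ dimensions. If the oracle doubly robust estimator has variance at most $\Omega/n$, where $1\le\Omega\le n/G$, and $\max(\alpha,\beta)\ne d/2$, the minimax error is of order

$$
\sqrt{\Omega/n}+\min\left\{G^{-(\alpha+\beta)/d},\ n^{-(\alpha+\beta)/(2\min(\alpha,\beta)+d)}\right\}.
$$

For long clusters, the smoothness threshold for root-$n$ estimation therefore moves from $\alpha+\beta=d/2$ to $\max(\alpha,\beta)=d/2$. When $\alpha=\beta<d/2$ and clusters are long, no estimator improves on the usual product of nuisance rates. Up to a subpolynomial factor, the second term remains a lower bound for identically distributed clusters with covariate densities bounded above and below.

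## 1 Introduction

The doubly robust estimator is the standard tool for estimating a mean when responses are missing at random (Robins et al., 1994). Its bias is bounded by the product of the errors in the propensity score and the outcome regression. Suppose these functions have Hölder smoothness $\alpha$ and $\beta$ and are estimated at the usual rates $n^{-\alpha/(2\alpha+d)}$ and $n^{-\beta/(2\beta+d)}$. The product is then $o(n^{-1/2})$ exactly when $\alpha\beta>d^2/4$. For i.i.d. data this requirement is wasteful: the true threshold for root-$n$ estimation is $\alpha+\beta=d/2$ (Robins et al., 2008, 2009; Liu et al., 2017).

Motivated by language model evaluation, Zeng et al. (2025) extend the doubly robust theory to clusters of growing size. They consider two sampling schemes. Under homogeneous sampling, the covariates of a cluster are drawn before its responses. Under sequential sampling, each covariate may react to earlier responses, which we call *feedback*. In both cases they prove asymptotic normality at the rate $\sqrt{\Omega_n/n}$ of the oracle estimator, under conditions that include a product bound on the nuisance errors. The two theorems look alike, and one might expect that both can be improved as much as their i.i.d. counterpart.

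In this work we show that the sequential theorem cannot. For equal cluster sizes and bounded responses, we find the minimax rate under feedback as a function of the sample size, the number of clusters, the oracle variance and the two smoothness indices. The rate is exact up to constants, except for a logarithmic gap when $\max(\alpha,\beta)=d/2$. It has three consequences.

1. If $\max(\alpha,\beta)>d/2$, the oracle estimator can be matched to first order, however rough the other nuisance function is.
2. If $\max(\alpha,\beta)<d/2$, root-$n$ estimation requires $G\gtrsim n^{d/(2\alpha+2\beta)}$ clusters, even when $\Omega_n$ is bounded. This many clusters also suffice for bounded $\Omega_n$.
3. If $\alpha=\beta=s<d/2$ and the clusters have at least $n^{2s/(2s+d)}$ members, the product rate $n^{-2s/(2s+d)}$ cannot be improved. Such cluster sizes are permitted by Zeng et al.

Section 2 describes the model. Section 3 states the minimax rates and the example behind the lower bounds. Section 4 gives matching estimators and characterizes when uniform asymptotic normality is possible. Section 5 lists the limitations. Related work, examples and all proofs are in the Appendix.

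## 2 Setup and Notation

There are $G$ clusters of size $m$, and $n=Gm$. At time $t\in[m]$ in cluster $g\in[G]$ we observe $(S_{gt},R_{gt},R_{gt}Y_{gt})$. Here $Y_{gt}\in[0,1]$ is the response and $R_{gt}$ indicates that it was recorded. The covariate $S_{gt}\in[0,1]^d$ contains the cluster-level covariates and the summary of the history. Let $\mathcal H_{gt}$ be generated by $S_{gt}$ and the earlier observations of cluster $g$.

**Assumption 1 (Sequential missing at random).** The clusters are independent, and

$$
\mathbb P(R_{gt}=1\mid\mathcal H_{gt})=\pi(S_{gt}),\qquad \mathbb E(Y_{gt}\mid\mathcal H_{gt},R_{gt})=\mu(S_{gt}).
$$

This follows from the sequential sampling scheme and Assumptions 2–3 of Zeng et al. (2025), and all our examples satisfy those assumptions. As in their model, the law of $S_{gt}$ given the past is unrestricted and may vary with $g$ and $t$.

For $\gamma>0$, let $\|f\|_\gamma$ be the Hölder norm on $[0,1]^d$. It is the largest supremum norm of a derivative of order at most $\lceil\gamma\rceil-1$, plus the largest Hölder constant, with exponent $\gamma-\lceil\gamma\rceil+1$, of a derivative of order $\lceil\gamma\rceil-1$.

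**Assumption 2 (Smoothness and positivity).** For fixed $\alpha,\beta>0$, $L\ge1$ and $\epsilon\in(0,1/4]$, we have $\|\pi\|_\alpha\le L$, $\|\mu\|_\beta\le L$, $\epsilon\le\pi\le1$ and $0\le\mu\le1$.

The target is $\psi=n^{-1}\sum_{g,t}\mathbb E Y_{gt}$. Define

$$
\varphi_{gt}=\mu(S_{gt})+\frac{R_{gt}\{Y_{gt}-\mu(S_{gt})\}}{\pi(S_{gt})},\qquad
\bar\varphi=\frac1n\sum_{g,t}\varphi_{gt},\qquad
\Omega_n=\frac1n\sum_g\operatorname{Var}\Big(\sum_t\varphi_{gt}\Big).
$$

The oracle estimator $\bar\varphi$ has mean $\psi$ and variance $\Omega_n/n$. Let $\mathcal P$ be the set of laws satisfying Assumptions 1–2, and let $\mathcal P(\Omega)$ be the subset with $\Omega_n\le\Omega$.

Write $\underline s=\min(\alpha,\beta)$ and $\bar s=\max(\alpha,\beta)$, and set

$$
K_*=n^{d/(2\underline s+d)},\qquad N_*=n/K_*=K_*^{2\underline s/d},\qquad K_n=\max(G,K_*),\qquad r_n=K_n^{-(\alpha+\beta)/d}.
$$

Constants, including those in $\lesssim$ and $\asymp$, depend only on $(d,\alpha,\beta,\epsilon,L)$.

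## 3 Minimax Rates under Sequential Sampling

**Theorem 1.** *Let $G,m\ge1$ and $1\le\Omega\le m$. If $\bar s\ne d/2$, then*

$$
\inf_{\hat\psi}\sup_{P\in\mathcal P(\Omega)}\mathbb E_P|\hat\psi-\psi|\ \asymp\ \sqrt{\Omega/n}+r_n .
$$

*If $\bar s=d/2$, the lower bound still holds, and the upper bound holds with $r_n$ replaced by $n^{-1/2}\log^2(2n)$. If $\bar s<d/2$ and $n$ is large, a lower bound of order $r_n$ holds on a subset of $\mathcal P(1)$ in which the covariates follow one known deterministic rule.*

For $\bar s\ge d/2$ we have $r_n\le n^{-1/2}$, so the second term matters only when $\bar s<d/2$. In that case there is a transition at $m=N_*$.

- For $m\le N_*$, we have $r_n=G^{-(\alpha+\beta)/d}$. With $G$ fixed, additional observations per cluster do not reduce this term.
- For $m\ge N_*$, we have $r_n=n^{-(\alpha+\beta)/(2\underline s+d)}$. The rate is then the same as for a single cluster of size $n$.

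Since $\underline s<d/2$, the transition occurs at $N_*=o(\sqrt n)$. Both regimes therefore meet the condition $m^2/n\to0$ of Zeng et al. (2025).

The proof of Theorem 1 assigns different parts of the covariate space to different clusters. The next result shows that the exponent does not depend on this device. Let $\mathcal P_{\rm reg}$ consist of the laws in $\mathcal P(1)$ under which the clusters are identically distributed and every $S_{gt}$ has a density on $[0,1]^d$ with values in $[1/8,6]$.

**Theorem 2.** *If $\bar s<d/2$, then for all sufficiently large $n$ and all $G,m$ with $Gm=n$,*

$$
\inf_{\hat\psi}\sup_{P\in\mathcal P_{\rm reg}}\mathbb E_P|\hat\psi-\psi|\ \gtrsim\ r_n\,e^{-4\sqrt{\log n}} .
$$

The densities in Theorem 2 are unknown and need not be smooth. The theorem also covers a separate training sample of $O(G)$ clusters from the same population, since it applies to the pooled data.

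### 3.1 A Feedback Rule That Hides Confounding

Let $\mathcal C=[-1/2,1/2]^d$. Fix a smooth $\chi:\mathcal C\to[0,1]$ that vanishes near the boundary and has $\chi(0)=1$. Partition $[0,1]^d$ into $K$ cubes of side $h=K^{-1/d}$ with centers $s_j$, and give cube $j$ a label $\lambda_j\in\{-1,0,1\}$. For $x\in\mathcal C$, put

$$
z(s_j+hx)=|\lambda_j|\,\chi(x)(\lambda_j-x_1).
$$

With $a=c_0h^\alpha$ and $b=c_0h^\beta$ for a small constant $c_0$, define

$$
\pi=\frac{1+az}{2},\qquad \mu=\frac12+\frac{bz}{2(1+az)}. \tag{1}
$$

An *episode* in cube $j$ is a run of covariates $S_t=s_j+hx^{(t)}$. The starting point $x^{(1)}$ has law $(1+\lambda_jx_1)\nu(dx)$, where $\nu$ is either the point mass at $0$ or the uniform law on $\mathcal C$. Given the past, $R_t$ and $Y_t$ are independent Bernoulli variables with means $\pi(S_t)$ and $\mu(S_t)$. Only the first coordinate of the covariate moves:

$$
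x_1^{(t+1)}=x_1^{(t)}+\chi(x^{(t)})\big\{1-(x_1^{(t)})^2\big\}\,\xi_t,\qquad
\xi_t=a(2R_t-1)+bR_t(2Y_t-1). \tag{2}
$$

Suppose $\lambda_j$ is a random sign. Then (2) keeps $x_1^{(t)}$ equal to the posterior mean of $\lambda_j$, much as an adaptive test keeps the difficulty at the current estimate of ability. The posterior mean of $z(S_t)$ is always zero, and the episode has *exactly* the law that it has when $\pi=\mu=1/2$.

The true $z(S_t)$ is not zero, however. It moves $\pi$ and $\mu$ in the same direction, so the recorded responses overstate the mean by an amount of order $ab$. The bias persists for about $1/(a^2+b^2)$ steps, after which the posterior has moved substantially and we start a new episode. We need at least $G$ episodes, and at least about $nh^{2\underline s}$ of them. Giving each episode its own cube leads to $K\asymp K_n$ and $ab\asymp r_n$.

## 4 Online Estimation under Sequential Sampling

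Let $u$ be the rougher and $v$ the smoother of $\mu$ and $1/\pi$:

$$
(u,v,U,V)=\begin{cases}(\mu,\ 1/\pi,\ RY,\ 1)&\text{if }\beta\le\alpha,\\ (1/\pi,\ \mu,\ 1,\ RY)&\text{if }\beta>\alpha.\end{cases}
$$

List the observations cluster by cluster as $i=1,\dots,n$. Cut the list into $K=\lceil n/N\rceil$ consecutive batches $B_k$ of length $N$, the last possibly shorter. We take $N=m$ if $\bar s<d/2$ and $m\le N_*$, and $N=\lceil N_*\rceil$ otherwise.

Let $\Phi_i=\Phi(S_i)$ be the vector of weighted piecewise polynomials defined in Appendix E.1. Starting from $f_0=0$, take one gradient step per batch:

$$
\hat u_i=\langle f_{k-1},\Phi_i\rangle\quad(i\in B_k),\qquad
f_k=f_{k-1}+\frac1N\sum_{i\in B_k}(U_i-R_i\hat u_i)\Phi_i,\qquad
\hat\psi=\frac1n\sum_{i=1}^n\hat u_iV_i. \tag{3}
$$

When $\bar s>d/2$ we add a correction. Let $\hat u_i^c$ be $\hat u_i$ clipped to $[0,1/\epsilon]$, and let $\Psi_i=\Psi(S_i)$ be the second feature vector in Appendix E.1. Define recursively

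$$
\Sigma_i=\sqrt n\,I+\sum_{l\le i}R_l\Psi_l\Psi_l^\top,\qquad
Z_i=\sum_{l\le i}(U_l-R_l\check u_l)\Psi_l,\qquad
\check u_i=\hat u_i^c+\frac{\sqrt n}{4}\Psi_i^\top\Sigma_{i-1}^{-1}Z_{i-1}.
$$

With the ridge estimate $\hat\theta=\Sigma_n^{-1}\sum_iV_i\Psi_i$, the corrected estimator has the doubly robust form

$$
\check\psi=\frac1n\sum_{i=1}^n\big\{\check u_iV_i+\langle\hat\theta,\Psi_i\rangle(U_i-R_i\check u_i)\big\}.
$$

**Theorem 3.** *The following bounds hold uniformly over $P\in\mathcal P$ and over $G,m$ with $Gm=n$.*

1. *If $\bar s<d/2$, then $\mathbb E|\hat\psi-\bar\varphi|\lesssim r_n+(nm)^{-1/2}$.*
2. *If $\bar s=d/2$, then $\mathbb E|\hat\psi-\bar\varphi|\lesssim n^{-1/2}\log^2(2n)$.*
3. *If $\bar s>d/2$, then $\mathbb E|\check\psi-\bar\varphi|=o(n^{-1/2})$.*

Neither estimator needs a separate training sample or a condition on the covariate distribution.

Theorem 3 also provides a benchmark without feedback. Say that a law in $\mathcal P$ has *no feedback* if, given all the covariates, the pairs $(R_i,Y_i)$ are independent, with $R_i$ having mean $\pi(S_i)$ and $Y_i$ having mean $\mu(S_i)$ given $R_i$. This is the structure of the homogeneous sampling model of Zeng et al. (2025).

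**Corollary 1.** *Let $\bar s<d/2$. For every law in $\mathcal P(\Omega)$ with no feedback, where $\Omega\ge1$, the estimator (3) with $N=1$ satisfies*

$$
\mathbb E|\hat\psi-\psi|\lesssim\sqrt{\Omega/n}+n^{-(\alpha+\beta)/d},
$$

*whatever the cluster size.*

The larger term $r_n$ in Theorem 1 is thus caused by feedback. Dependence among the covariates alone does not produce it.

### 4.1 Asymptotic Normality

We can now say exactly when the conclusion of Theorem 2 of Zeng et al. (2025) can hold uniformly.

**Corollary 2.** *Suppose $\bar s\ne d/2$, $m\to\infty$ and $m^2/n\to0$. There is an estimator $\tilde\psi$ for which $\sqrt{n/\Omega_n}(\tilde\psi-\psi)$ converges to $N(0,1)$ in Kolmogorov distance, uniformly over $\{P\in\mathcal P:\Omega_n\ge1/4\}$, if and only if*

$$
\max(\alpha,\beta)>d/2\qquad\text{or}\qquad G\big/n^{d/(2\alpha+2\beta)}\to\infty .
$$

For long clusters, the product condition $\alpha\beta>d^2/4$ can therefore be weakened to $\max(\alpha,\beta)>d/2$, but not to any condition that admits $\max(\alpha,\beta)<d/2$. The two conditions coincide when $\alpha=\beta$.

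## 5 Discussion

The variance $\Omega_n$ does not fully measure the cost of cluster dependence. Our hard examples have $\Omega_n\le1$, so the oracle estimator is as precise as it is with independent data. Even so, the nuisance bias can make every estimator polynomially slower than root-$n$.

Several questions remain. There is a logarithmic gap at $\bar s=d/2$ and a subpolynomial gap for identically distributed clusters. We assume equal cluster sizes and known smoothness, and we do not estimate $\Omega_n$. Finally, our examples have long memory within each episode. It would be useful to know which mixing conditions restore the threshold $\alpha+\beta=d/2$.

## Appendix A: Related Work

For i.i.d. data, Robins et al. (2009) prove the lower bound $n^{-1/2}+n^{-2(\alpha+\beta)/(2(\alpha+\beta)+d)}$. Our use of random-sign bumps follows their approach. Higher-order corrections (Robins et al., 2008; Liu et al., 2017) and double cross-fitting (Newey and Robins, 2018) improve on the product rate. Hirshberg and Wager (2021) obtain efficiency by balancing over a single Donsker class. Part 3 of Theorem 3 is a counterpart of that result under feedback, and Theorem 1 shows that the Donsker threshold $d/2$ becomes necessary for long clusters.

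Balakrishnan et al. (2023) and Jin and Syrgkanis (2024) show that the product rate is optimal in structure-agnostic models, which withhold smoothness information from the analyst. In our model the smoothness is known, and the product rate is optimal for $\alpha=\beta$ and long clusters because of the sampling scheme.

The closest lower bounds for adaptive covariates concern linear and kernel regression (Khamaru et al., 2021; Lattimore, 2023; Lin et al., 2023). They show that adaptivity can make the error for one coefficient grow with the number of other coefficients. They do not treat missing responses, two nuisance functions or independent clusters. Work on adaptive experiments, such as Lee and Ma (2024), typically has i.i.d. contexts and known, adaptively chosen propensities. Here the covariates adapt and the propensity is unknown. We know of no earlier minimax rate for this setting.

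Several of our tools are borrowed. Designs that track the root of a regression function go back to Robbins and Monro (1951). Theorem 2 uses Poissonization and moment matching (see Wu and Yang, 2016), and Aronow and Lopatto (2026) use matching of growing order for rough designs. Lemma 3 is a batched form of the energy inequality for the LMS algorithm (Hassibi et al., 1996). The correction in $\check\psi$ combines the idea of defensive forecasting (Vovk et al., 2005) with the log-determinant argument of Lai and Wei (1982).

## Appendix B: Illustrative Examples of Convergence Rates

**Example 1 (Equal smoothness).** Let $d=10$, $\alpha=\beta=3$ and $\Omega=1$. Without feedback, the rate $n^{-1/2}$ is attainable for every cluster size. With feedback, the minimax rate is as follows.

| Cluster size | Minimax rate |
|---|---|
| $m\le n^{1/6}$ | $n^{-1/2}$ |
| $n^{1/6}\le m\le n^{3/8}$ | $G^{-3/5}$ |
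| $m\ge n^{3/8}$ | $n^{-3/8}$ |

The last entry equals the product of the two nuisance rates $n^{-3/16}$.

**Example 2 (Unequal smoothness).** Let $d=10$, $\alpha=1$ and $\beta=6$. The product of the usual nuisance rates is $n^{-47/132}$, which is slower than $n^{-1/2}$. Nevertheless, $\check\psi$ agrees with the oracle estimator up to $o(n^{-1/2})$ under arbitrary feedback. If instead $\alpha=\beta=3.5$, the total smoothness is unchanged, but for $m\ge n^{7/17}$ no estimator converges faster than $n^{-7/17}$.

## Appendix C: Proof of Theorem 1

The upper bounds follow from Theorem 3 and $\mathbb E|\bar\varphi-\psi|\le\sqrt{\Omega/n}$. We prove the lower bounds.

### C.1 The term $\sqrt{\Omega/n}$

For a small constant $c>0$, take $\pi=1/2$ and Bernoulli responses whose mean $\mu$ is linear in the first coordinate $s^{1}$:

$$
\mu(s)=\tfrac12+c\sqrt{\Omega/m}\,(2s^{1}-1).
$$

Each cluster stays for all $m$ steps at either $(0,\dots,0)$ or $(1,0,\dots,0)$. Under the two hypotheses, it chooses the second point with probability $(1\pm c/\sqrt G)/2$.

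Both laws satisfy Assumption 2 and have $\Omega_n\le1/2+c^2\Omega\le\Omega$. Their Kullback–Leibler divergence is $O(c^2)$, and their targets are $1/2\pm c^2\sqrt{\Omega/n}$. Le Cam's two-point method gives the bound.

This proves the lower bound when $\bar s\ge d/2$ or $n$ is bounded. From now on, $\bar s<d/2$ and $n$ is large.

### C.2 One episode

Let $Q_\lambda$ be the law of the observations in an episode of length $\ell$ in a cube with label $\lambda$, written in the coordinates $x$. Put $\vartheta_{\lambda t}=\mathbb E_{Q_\lambda}\mu(S_t)-1/2$.

**Lemma 1.** *There are constants $c_0,c_1>0$ such that (1) satisfies Assumption 2 and the following hold whenever $\ell\le2h^{-2\underline s}$.*

1. *$dQ_\lambda/dQ_0=1+\lambda x_1^{(\ell+1)}$. In particular, $Q_1+Q_{-1}=2Q_0$.*
2. *For $t\le\ell$, we have $\vartheta_{0t}=0$, $|\vartheta_{\lambda t}|\le b$ and $(\vartheta_{1t}+\vartheta_{-1,t})/2\le-c_1ab$.*
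3. *$\operatorname{Var}(\sum_{t\le\ell}\varphi_t)\in[\ell/4,\ell]$. This remains true if the cube is chosen at random.*
4. *If $\nu$ is uniform, each $x^{(t)}$ with $t\le\ell$ has a density on $\mathcal C$ with values in $[1/4,3]$.*

*Proof.* We take $c_0$ small enough for each of the finitely many requirements below.

The functions $\pi-1/2$ and $\mu-1/2$ are sums of disjointly supported bumps of width $h$, with heights of order $c_0h^\alpha$ and $c_0h^\beta$. After rescaling, the bumps have derivatives of each order bounded uniformly in $a\le1/6$. The respective Hölder norms are therefore $O(c_0)$, which gives Assumption 2. Also $|z|\le3/2$, so $|\mu-1/2|\le b$.

Write (2) as $x^{(t+1)}=F_{\xi_t}(x^{(t)})$. For $|\xi|\le2c_0$, the map $F_\xi$ is strictly increasing in $x_1$ and is the identity near the boundary. It is therefore a diffeomorphism of $\mathcal C$. Under $Q_0$, the $\xi_t$ are i.i.d. with mean zero and variance at most $a^2+b^2$, and

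$$
\ell(a^2+b^2)\le4c_0^2. \tag{4}
$$

*Part 1.* Let $\lambda=\pm1$. By (1), the three outcomes "missing", "observed 1" and "observed 0" have probabilities

$$
\frac{1-az}{2},\qquad\frac{1+(a+b)z}{4},\qquad\frac{1+(a-b)z}{4}.
$$

Step $t$ therefore contributes the factor $1+z(S_t)\xi_t$ to the likelihood ratio. The starting point contributes $1+\lambda x_1^{(1)}$. With $\rho=x_1^{(t)}$ and $\chi_t=\chi(x^{(t)})$,

$$
(1+\lambda\rho)\{1+\chi_t(\lambda-\rho)\xi_t\}=1+\lambda\{\rho+\chi_t(1-\rho^2)\xi_t\}=1+\lambda x_1^{(t+1)}.
$$

Part 1 follows by induction. The same induction shows that the law of $x^{(t)}$ under $Q_\lambda$ has density $1+\lambda x_1$ relative to its law under $Q_0$.

*Part 2.* We have

$$
\mu-\frac12=\frac b2\Big(z-\frac{az^2}{1+az}\Big)\le\frac b2z-\frac{ab}{3}z^2 .
$$

For $|\rho|\le1/2$,

$$
\sum_{\lambda=\pm1}\frac{1+\lambda\rho}{2}(\lambda-\rho)=0,\qquad
\sum_{\lambda=\pm1}\frac{1+\lambda\rho}{2}(\lambda-\rho)^2=1-\rho^2\ge\frac34 .
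$$

Hence $(\vartheta_{1t}+\vartheta_{-1,t})/2\le-(ab/4)\,\mathbb E_{Q_0}\chi_t^2$. Under $Q_0$, the process $x^{(t)}$ is a martingale, and (4) gives $\mathbb E_{Q_0}\|x^{(t)}-x^{(1)}\|^2\le4c_0^2$. Since $\chi^2$ is Lipschitz, $\mathbb E_{Q_0}\chi_t^2\ge\frac12\int\chi^2d\nu>0$.

*Part 3.* The variables $\varphi_t-\mu(S_t)$ are martingale differences with conditional variances $\mu(1-\mu)/\pi\in[0.4,0.6]$. The remaining sum satisfies $|\sum_t\{\mu(S_t)-1/2\}|\le\ell b\le2c_0\sqrt\ell$. The triangle inequality for standard deviations gives the claim. The argument is unchanged when the cube is random.

*Part 4.* Let $p_t$ be the density of $x^{(t)}$ under $Q_0$, and let $J_\xi$ be the Jacobian of $F_\xi^{-1}$. Then $p_1=1$ and

$$
p_{t+1}(x)=\mathbb E\{p_t(F_\xi^{-1}x)J_\xi(x)\}.
$$

The Jacobian is positive and smooth in $(\xi,x)$, with $J_0=1$. Since $\mathbb E\xi=0$, Taylor's theorem gives $\mathbb EJ_\xi(x)=1+O(a^2+b^2)$ uniformly in $x$. Iterating and using (4), we obtain $1/2\le p_t\le2$. Under $Q_\lambda$, this density is multiplied by $1+\lambda x_1\in[1/2,3/2]$. ∎

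### C.3 The term $r_n$

Split each cluster into $q=\lceil m/N_*\rceil$ independent episodes whose lengths differ by at most one. The total number of episodes $n_e=Gq$ and the largest length $\ell$ satisfy

$$
K_n\le n_e\le\min(2K_n,n),\qquad \ell\le2n/n_e\le2N_*. \tag{5}
$$

Whenever $K\ge n_e$, we have $N_*\le h^{-2\underline s}$, so Lemma 1 applies.

Take $K=\lceil n_e^{1/d}\rceil^d$, so that $ab\asymp r_n$. Assign the episodes to distinct cubes, and let $\nu$ be the point mass at $0$. The covariates then follow one deterministic rule that does not involve the labels. By part 3 of Lemma 1, every resulting law $P_\lambda$ has $\Omega_n\in[1/4,1]$.

Let $P_0$ be the law with all labels zero. Its target is $1/2$. Now let the labels be independent uniform signs. Part 1 of Lemma 1 shows that, on the observed data,

$$
\mathbb E_\lambda P_\lambda=P_0. \tag{6}
$$

The target $\psi_\lambda-1/2$ is a sum of independent contributions, one from each episode. By part 2, its prior mean is at most $-c_1ab$. Its prior variance is at most $b^2\ell/n\le2b^2/n_e$. Since $\alpha<d/2$, we have $a^2n_e\asymp K^{1-2\alpha/d}\to\infty$. Chebyshev's inequality gives

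$$
\psi_\lambda\le\tfrac12-\tfrac12c_1ab\quad\text{with prior probability }1-o(1). \tag{7}
$$

For any estimator, consider the event $\{\hat\psi\le1/2-c_1ab/4\}$. If it has $P_0$-probability at least $1/2$, the risk at $P_0$ is at least $c_1ab/8$. Otherwise, (6) and (7) show that the prior average risk is at least $\{1/2-o(1)\}c_1ab/4$. ∎

## Appendix D: Proof of Theorem 2

We keep the episode lengths in (5) and take $\nu$ uniform. Each episode now chooses its cube independently with probabilities $p_j$. Two episodes may share a cube, which reveals information about its label. We hide this information by correlating the labels with the $p_j$.

**The priors.** Let

$$
M=\lceil\sqrt{\log n}\rceil,\qquad K=\lceil(2e^Mn_e)^{1/d}\rceil^d,\qquad\tau=2n_e/K\le e^{-M}.
$$

Independently for each cube, draw $i_j\sim\text{Binomial}(M,1/2)$ and set

$$
y_j=1+i_j/M,\qquad\kappa_j=(-1)^{i_j}y_j^{-2},\qquad p_j=y_j\Big/\sum_ly_l .
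$$

Under the prior $\Pi_\pm$, the label $\lambda_j$ is a uniform sign with conditional probability $(1\pm\kappa_j)/2$, and is zero otherwise.

For every draw, the clusters are identically distributed and $Kp_j\in[1/2,2]$. Parts 3 and 4 of Lemma 1 show that the resulting law belongs to $\mathcal P_{\rm reg}$.

An $M$th finite difference annihilates polynomials of degree less than $M$, so

$$
\mathbb E(\kappa y^r)=0\qquad(2\le r\le M+1). \tag{8}
$$

On the other hand,

$$
\mathbb E(\kappa y)=2^{-M}M\int_0^1x^{M-1}(1-x)^M\,dx=2^{-M}\binom{2M}{M}^{-1}\ge8^{-M}. \tag{9}
$$

**The two mixtures are close.** We may give the analyst episodes of the full length $\ell$, since the shorter ones are obtained by deleting the last observation.

Consider the experiment in which cube $j$ independently receives a Poisson$(\tau y_j)$ number of episodes. The total is Poisson with mean at least $2n_e$, so it is at least $n_e$ except with probability at most $2/n_e$. Ordering the episodes at random and keeping the first $n_e$ then reproduces the original experiment. It suffices to show that the two Poisson mixtures are close in total variation.

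Under either prior, the data from different cubes are independent. On the event that a given cube receives $r$ episodes, the difference between the two mixture laws is

$$
\mathbb E\Big\{\kappa\,e^{-\tau y}\frac{(\tau y)^r}{r!}\Big\}\Big(\frac{Q_1^{\otimes r}+Q_{-1}^{\otimes r}}{2}-Q_0^{\otimes r}\Big).
$$

This vanishes for $r=0$, and for $r=1$ by Lemma 1. Expand the exponential and use (8), $|\kappa|\le1$ and $y\le2$. The total variation distance for one cube is at most

$$
\sum_{r\ge2}\sum_{l\ge0}\frac{\tau^{r+l}\,|\mathbb E(\kappa y^{r+l})|}{r!\,l!}\le\sum_{k\ge M+2}\frac{(4\tau)^k}{k!}\le e^4\tau^{M+2}.
$$

Summing over the cubes gives at most $2e^4n_e\tau^{M+1}\le2e^4ne^{-M^2-M}\to0$.

**The targets are separated.** We have

$$
\psi-\frac12=\frac{\sum_jy_j\vartheta_{\lambda_j}}{\sum_jy_j},
$$

where $\vartheta_\lambda$ is a fixed convex combination over $t$ of the $\vartheta_{\lambda t}$. By Lemma 1, $\vartheta_0=0$, $|\vartheta_\lambda|\le b$ and $\bar\vartheta:=(\vartheta_1+\vartheta_{-1})/2\le-c_1ab$. Define

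$$
t_\pm=\frac{\mathbb E_{\Pi_\pm}(y\vartheta_\lambda)}{\mathbb Ey}=\frac{\bar\vartheta}{3}\{\mathbb Ey\pm\mathbb E(\kappa y)\},
$$

where we used $\mathbb Ey=3/2$. By (9), $\Delta:=|t_+-t_-|\ge\frac23c_18^{-M}ab$.

Under $\Pi_\pm$, the variables $y_j(\vartheta_{\lambda_j}-t_\pm)$ are independent, centered and bounded by $4b$. Also $\sum_jy_j\ge K$. Thus $\psi-1/2-t_\pm=O_{\mathbb P}(b/\sqrt K)$. This is $o_{\mathbb P}(\Delta)$, because $a\sqrt K$ grows polynomially in $n$ whereas $8^M=n^{o(1)}$.

Threshold any estimator at the midpoint of $1/2+t_+$ and $1/2+t_-$. Under one of the two priors, the resulting test errs with probability at least $1/2-o(1)$. The minimax risk is therefore at least a constant multiple of $\Delta$. Finally, $(\alpha+\beta)/d<1$ and $K\asymp e^MK_n$ give

$$
\Delta\gtrsim(8e)^{-M}r_n\gtrsim e^{-4\sqrt{\log n}}\,r_n .\qquad∎
$$

## Appendix E: Proof of Theorem 3

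### E.1 Features

Fix $\gamma>0$ and $K\ge1$, and let $J=\lceil d^{-1}\log_2K\rceil$. For $0\le j\le J$, partition $[0,1]^d$ into dyadic cubes $Q$ of side $2^{-j}$ with centers $s_Q$. Let $\phi_j(s)$ have coordinates

$$
p^{-1/2}\,1\{s\in Q\}\,\{2^j(s-s_Q)\}^k,\qquad|k|\le\lceil\gamma\rceil-1,
$$

where $p$ is the number of such multi-indices $k$. Put $w_j=2^{j(d/2-\gamma)}$ and $W=\sum_{j\le J}w_j$, and define

$$
\Phi^{\gamma,K}=\big(\sqrt{w_j/W}\,\phi_j\big)_{j\le J}.
$$

Then $\|\Phi^{\gamma,K}(s)\|\le1$ for every $s$. The features in Section 4 are

$$
\Phi=\tfrac12\big(\Phi^{\underline s,K},\Phi^{\bar s,K}\big),\qquad\Psi=\Phi^{\bar s,n}.
$$

In particular, $\|\Phi(s)\|^2\le1/2$.

Let $\Delta_\gamma$ equal $K^{-\gamma/d}$ if $\gamma<d/2$, $K^{-1/2}\log(2K)$ if $\gamma=d/2$, and $K^{-1/2}$ if $\gamma>d/2$.

**Lemma 2.** *If $\|f\|_\gamma\lesssim1$, there is a vector $\theta$ with*

$$
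\|\theta\|\lesssim\sqrt K\,\Delta_\gamma,\qquad\|f-\langle\theta,\Phi^{\gamma,K}\rangle\|_\infty\lesssim K^{-\gamma/d}.
$$

*Proof.* Let $T_jf$ be the piecewise Taylor polynomial of $f$ at the centers of the level-$j$ cubes, and let $T_{-1}f=0$. Then $\|f-T_jf\|_\infty\lesssim2^{-j\gamma}$. On each level-$j$ cube, $T_jf-T_{j-1}f$ is a polynomial bounded by a constant multiple of $2^{-j\gamma}$. By equivalence of norms on polynomials of fixed degree, $T_jf-T_{j-1}f=\langle t_j,\phi_j\rangle$ with $\|t_j\|\lesssim w_j$.

Take $\theta=(\sqrt{W/w_j}\,t_j)_{j\le J}$. Then $\langle\theta,\Phi^{\gamma,K}\rangle=T_Jf$ and $\|\theta\|\lesssim W\lesssim\sqrt K\Delta_\gamma$. ∎

Positivity gives $\|1/\pi\|_\alpha\lesssim1$. We can therefore write $u=\langle\theta_u,\Phi\rangle+\tilde u$ and $v=\langle\theta_v,\Phi\rangle+\tilde v$, with

$$
K^{-1/2}\|\theta_u\|+\|\tilde u\|_\infty\lesssim\Delta_{\underline s},\qquad
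K^{-1/2}\|\theta_v\|+\|\tilde v\|_\infty\lesssim\Delta_{\bar s}. \tag{10}
$$

### E.2 A bound for arbitrary batches

Let $\mathcal H_i$ be generated by $S_i$ and all earlier observations in the list. Since the clusters are independent, Assumption 1 holds for this filtration. A subscript $i$ on a function denotes its value at $S_i$.

The residuals $e_i=U_i-R_iu_i$ and $e_i'=V_i-R_iv_i$ are bounded and have conditional mean zero given $\mathcal H_i$. Also $\varphi_i=u_iV_i+v_ie_i$. For any number $\hat u_i$, it follows that

$$
\hat u_iV_i-\varphi_i=(\hat u_i-u_i)e_i'-v_i(U_i-R_i\hat u_i). \tag{11}
$$

The recursion (3) gives $\sum_i(U_i-R_i\hat u_i)\Phi_i=Nf_K$. Substituting $v=\langle\theta_v,\Phi\rangle+\tilde v$ in (11), we obtain

$$
\hat\psi-\bar\varphi=T_1+T_2,
$$

where

$$
T_1=\frac1n\sum_i\{(\hat u_i-u_i)e_i'-\tilde v_ie_i\},\qquad
T_2=\frac1n\sum_iR_i\tilde v_i(\hat u_i-u_i)-\frac Nn\langle\theta_v,f_K\rangle .
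$$

**Lemma 3.** *Let $y_i$ be any numbers and $\zeta_k$ any vectors. Suppose that $p_i=\langle x_{k-1},\Phi_i\rangle$ for $i\in B_k$, and that*

$$
x_k=x_{k-1}+\frac1N\sum_{i\in B_k}R_i(y_i-p_i)\Phi_i+\zeta_k .
$$

*Then*

$$
\|x_K\|^2+\frac1N\sum_iR_ip_i^2\le\|x_0\|^2+\frac1N\sum_iR_iy_i^2+2\sum_k\big(\langle x_{k-1},\zeta_k\rangle+\|\zeta_k\|^2\big).
$$

*Proof.* By the Cauchy–Schwarz inequality, the middle term of the recursion has squared norm at most $(2N)^{-1}\sum_{i\in B_k}R_i(y_i-p_i)^2$. Hence

$$
\|x_k\|^2-\|x_{k-1}\|^2\le\frac1N\sum_{i\in B_k}R_i\{2p_i(y_i-p_i)+(y_i-p_i)^2\}+2\langle x_{k-1},\zeta_k\rangle+2\|\zeta_k\|^2 .
$$

The expression in braces equals $y_i^2-p_i^2$. Sum over $k$. ∎

Apply Lemma 3 with $x_k=f_k-\theta_u$, $y_i=\tilde u_i$ and $\zeta_k=N^{-1}\sum_{i\in B_k}e_i\Phi_i$. The martingale property gives $\mathbb E\langle x_{k-1},\zeta_k\rangle=0$ and $\mathbb E\|\zeta_k\|^2\lesssim1/N$. Since $p_i$ is $\mathcal H_i$-measurable, $\mathbb E(R_ip_i^2)\ge\epsilon\,\mathbb Ep_i^2$. Using (10) and $n\le KN\le2n$, we get

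$$
\frac1K\mathbb E\|f_K\|^2+\frac1n\sum_i\mathbb E(\hat u_i-u_i)^2\lesssim\Delta_{\underline s}^2+\frac1N. \tag{12}
$$

The term $T_1$ is an average of martingale differences, and $T_2$ is bounded by the Cauchy–Schwarz inequality. Thus

$$
\mathbb E|T_1|\lesssim n^{-1/2}(\Delta_{\underline s}+N^{-1/2}),\qquad
\mathbb E|T_2|\lesssim\Delta_{\bar s}(\Delta_{\underline s}+N^{-1/2}). \tag{13}
$$

For $N=\lceil N_*\rceil$, we have $K\asymp K_*$ and $N^{-1/2}\asymp K^{-\underline s/d}$. Since $\Delta_{\bar s}\gtrsim n^{-1/2}$, the bounds (13) prove part 2. They also prove part 1 when $m>N_*$.

### E.3 Batches that are independent clusters

Now let $\bar s<d/2$, $N=m\le N_*$ and $K=G$. We use independence of the batches to remove the term $\Delta_{\bar s}N^{-1/2}$ from (13).

Write $f_k=f_k^s+f_k^e$, where $f_k^s$ follows (3) with $U_i$ replaced by $R_iu_i$. Then $f_0^e=0$ and

$$
f_k^e=(I-A_k)f_{k-1}^e+\zeta_k,\qquad A_k=\frac1N\sum_{i\in B_k}R_i\Phi_i\Phi_i^\top .
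$$

Split $T_2=T_2^s+T_2^e$, where $T_2^s$ is $T_2$ computed from the iterates $f^s_k$. Lemma 3 with $\zeta_k=0$, followed by the Cauchy–Schwarz inequality, gives $|T_2^s|\lesssim\Delta_{\bar s}\Delta_{\underline s}$ on every sample path. The other part is

$$
T_2^e=\frac1K\Big\{\sum_k\langle b_k,f_{k-1}^e\rangle-\langle\theta_v,f_K^e\rangle\Big\},\qquad
b_k=\frac1N\sum_{i\in B_k}R_i\tilde v_i\Phi_i .
$$

Define a backward recursion by $f'_K=-\theta_v$ and $f'_{k-1}=(I-A_k)f'_k+b_k$. Since $A_k$ is symmetric,

$$
\langle f'_k,f_k^e\rangle-\langle f'_{k-1},f_{k-1}^e\rangle=\langle f'_k,\zeta_k\rangle-\langle b_k,f_{k-1}^e\rangle .
$$

Summing over $k$ yields

$$
T_2^e=\frac1n\sum_iq_ie_i,\qquad q_i=\langle f'_k,\Phi_i\rangle\quad(i\in B_k).
$$

The backward recursion has the form in Lemma 3, with the batches reversed, $y_i=\tilde v_i$ and no noise. Hence $n^{-1}\sum_iR_iq_i^2\lesssim\Delta_{\bar s}^2$.

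The vector $f'_k$ depends only on clusters $k+1,\dots,G$. List the clusters in reverse order, keeping the time order within each cluster. By independence, Assumption 1 also holds for this filtration. Now $q_i$ is known before $(R_i,Y_i)$ is drawn, so the $q_ie_i$ are martingale differences and

$$
\mathbb E(T_2^e)^2\lesssim\frac1{n^2}\sum_i\mathbb Eq_i^2\le\frac1{\epsilon n^2}\sum_i\mathbb E(R_iq_i^2)\lesssim\frac{\Delta_{\bar s}^2}{n}.
$$

Combining this with the bound on $T_1$ gives

$$
\mathbb E|\hat\psi-\bar\varphi|\lesssim G^{-(\alpha+\beta)/d}+n^{-1/2}\big(G^{-\underline s/d}+m^{-1/2}\big).
$$

Since $n^{-1/2}\le G^{-\bar s/d}$, this completes the proof of part 1.

### E.4 The case $\bar s>d/2$

All $o(\cdot)$ terms below are uniform over $\mathcal P$. Clipping does not increase the error, so (12) gives $n^{-1}\sum_i\mathbb E(\hat u_i^c-u_i)^2=o(1)$. Define

$$
y_i=U_i-R_i\check u_i,\qquad c_i=\Psi_i^\top\Sigma_{i-1}^{-1}Z_{i-1},\qquad
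\omega_i=\Psi_i^\top\Sigma_{i-1}^{-1}\Psi_i\le n^{-1/2},\qquad D_i=Z_i^\top\Sigma_i^{-1}Z_i .
$$

Both $c_i$ and $\omega_i$ are $\mathcal H_i$-measurable, and $\check u_i=\hat u_i^c+\sqrt n\,c_i/4$.

**The sum of the $\omega_i$.** We have $\det\Sigma_i=(1+R_i\omega_i)\det\Sigma_{i-1}$, and $x\le2\log(1+x)$ on $[0,1]$. Therefore

$$
\epsilon\sum_i\mathbb E\omega_i\le\sum_i\mathbb E(R_i\omega_i)\le2\,\mathbb E\log\det(\Sigma_n/\sqrt n).
$$

The levels up to $j$ contain $O(2^{jd})$ coordinates of $\Psi$. The higher levels contribute $O(2^{-j(\bar s-d/2)})$ to $\|\Psi\|^2$. Hadamard's inequality gives

$$
\log\det(\Sigma_n/\sqrt n)\lesssim2^{jd}\log(1+\sqrt n)+\sqrt n\,2^{-j(\bar s-d/2)}.
$$

Taking $2^{jd}\asymp n^{1/4}$ shows that $\sum_i\mathbb E\omega_i=o(\sqrt n)$.

**The imbalance $Z_n$.** Since $\Sigma_i\succeq\Sigma_{i-1}$, we have $D_i\le D_{i-1}+2y_ic_i+y_i^2\omega_i$. The two increments satisfy

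$$
\mathbb E(2y_ic_i\mid\mathcal H_i)=2\pi_i(u_i-\hat u_i^c)c_i-\frac{\sqrt n}{2}\pi_ic_i^2
\le\frac8{\sqrt n}(u_i-\hat u_i^c)^2-\frac{3\sqrt n}{8}\pi_ic_i^2
$$

and

$$
\mathbb E(y_i^2\omega_i\mid\mathcal H_i)\le C\omega_i+\frac{\sqrt n}{8}\pi_ic_i^2 .
$$

Summing over $i$, we obtain

$$
\mathbb ED_n+\frac{\epsilon\sqrt n}{4}\sum_i\mathbb Ec_i^2=o(\sqrt n). \tag{14}
$$

In particular, $n^{-1}\sum_i\mathbb E(\check u_i-u_i)^2=o(1)$.

**The ridge estimate.** By Lemma 2 with $K=n$, we can write $v=\langle\theta,\Psi\rangle+v^\dagger$ with $\|\theta\|\lesssim1$ and $\|v^\dagger\|_\infty\lesssim n^{-\bar s/d}=o(n^{-1/2})$. Then

$$
\Sigma_n(\hat\theta-\theta)=\sum_i(e_i'+R_iv_i^\dagger)\Psi_i-\sqrt n\,\theta .
$$

The right side has expected squared norm $O(n)$, and $\Sigma_n\succeq\sqrt n\,I$. Hence

$$
\mathbb E\{(\hat\theta-\theta)^\top\Sigma_n(\hat\theta-\theta)\}\lesssim\sqrt n. \tag{15}
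$$

**Conclusion.** Applying (11) to $\check u_i$ gives

$$
\check\psi-\bar\varphi=\frac1n\sum_i(\check u_i-u_i)e_i'+\frac1n\langle\hat\theta-\theta,Z_n\rangle-\frac1n\sum_iv_i^\dagger y_i .
$$

The first term is an average of martingale differences and has variance $o(1/n)$. The second has expected absolute value $o(n^{-1/2})$, by (14), (15) and the Cauchy–Schwarz inequality. The third has expected absolute value $O(n^{-\bar s/d})$, because $n^{-1}\sum_i\mathbb E|y_i|\lesssim1$. This proves part 3. ∎

## Appendix F: Proof of Corollary 1

Condition on all the covariates. The observations then form $n$ independent clusters of size one that satisfy Assumptions 1–2. Part 1 of Theorem 3, with $G=n$ and $m=1$, gives

$$
\mathbb E|\hat\psi-\bar\varphi|\lesssim n^{-(\alpha+\beta)/d}+n^{-1/2}.
$$

Adding $\mathbb E|\bar\varphi-\psi|\le\sqrt{\Omega/n}$ proves the claim. ∎

## Appendix G: Proof of Corollary 2

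Since $\bar s\ne d/2$, the stated condition is equivalent to $\sqrt n\,r_n\to0$.

Suppose that it holds. The cluster sums $\sum_t\varphi_{gt}$ are independent and bounded by a constant multiple of $m$, and their total variance is $n\Omega_n\ge n/4$. By the Berry–Esseen theorem, $\sqrt{n/\Omega_n}(\bar\varphi-\psi)$ is within $O(m/\sqrt n)$ of $N(0,1)$ in Kolmogorov distance. Since $m\to\infty$, Theorem 3 provides an estimator that differs from $\bar\varphi$ by $o(n^{-1/2})$ in mean, uniformly over $\mathcal P$. This estimator has the required limit.

Conversely, suppose that $\sqrt n\,r_n$ is bounded away from zero along a subsequence. Then $\bar s<d/2$, and we may use the laws of Appendix C.3, all of which have $\Omega_n\in[1/4,1]$. Uniform asymptotic normality would give $P_0(\tilde\psi\le1/2)\to1/2$. By (7), it would also give

$$
\mathbb E_\lambda P_\lambda(\tilde\psi\le1/2)\ge\tfrac12+c-o(1)
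$$

along the subsequence, for some $c>0$. These two probabilities are equal by (6), which is a contradiction. ∎
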